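# The Worst-Case Value of Foresight in Autonomous Mobility-on-Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many extra vehicles an autonomous mobility-on-demand (AMoD) system needs, in the worst case, to make up for not knowing future demand. We use the single-occupancy model of Zhang, Rossi, and Pavone with $N$ stations, either without batteries or with charging at every station. The benchmark is the least total waiting time of $m$ vehicles that know all requests in advance. For symmetric travel times, the critical fleet ratio is $\rho=1.6266\ldots$, the root of $\rho+(2-\rho)\ln(1-\rho/2)=1$. First, we give a controller that uses no forecast and $\lceil(1+\varepsilon)\rho m\rceil+N^2$ vehicles. On every demand sequence, its waiting time is at most a network-independent multiple of the benchmark, plus a delay per customer proportional to the longest trip and recharging times. Second, we prove that with any fleet ratio below $\rho$, no controller with finite lookahead has such a guarantee on all networks, even with randomization. Both results extend to networks in which a return trip can take $\kappa$ times as long as the outward trip. There the exact threshold is asymptotic to $\sqrt{2\kappa}$.

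## I. Introduction

An AMoD operator must commit vehicles before it knows which trips will be requested next. A customer who requires an empty return trip now might have filled another vehicle's return trip later. Much of the research on AMoD control has therefore gone into predicting demand.

Zhang, Rossi, and Pavone [1] introduced a model predictive controller that minimizes total waiting time and may reorder customers. They set two goals: stability, and robustness to arriving demand. They proved stability in the absence of new arrivals and studied robustness by simulation. Their reference controller knew the next 15 minutes of demand, and they observed that it stops being a reliable benchmark once waits exceed its horizon. Iglesias et al. [2] later measured mean waits of 3.7 seconds with a perfect forecast and 543.5 seconds for the same planner without one. These findings raise two questions. Can a causal controller stay close to the clairvoyant optimum on every demand sequence? If it needs more vehicles to do so, how many?

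*Statement of contributions:* Suppose travel times satisfy $t_{ji}\le\kappa t_{ij}$, put $K=1+\kappa$, and let $\rho\in(1,K)$ solve

$$\rho+(K-\rho)\ln(1-\rho/K)=1. \tag{1}$$

Our contribution is twofold. First, for any fleet ratio above $\rho$, we give a forecast-free controller whose waiting time is within a network-independent factor of the clairvoyant optimum. It needs $N^2$ further vehicles and an additive delay per customer. Second, for any fleet ratio below $\rho$, we construct networks on which every controller with finite lookahead loses a factor polynomial in the network size. The threshold does not depend on the charging rate. The lower bound uses specially built networks with widely varying trip lengths, so it describes the worst case and not a typical city.

Earlier AMoD guarantees concern steady-state flows [3], stability under stochastic demand [4], [5], or sampling error in one planning step [6]. Competitive analyses of dial-a-ride mostly treat completion times [7], while waiting times have been bounded under a load assumption [8]. We use resource augmentation in the sense of [9]. Treating each request as a round-trip job reduces dispatch to machine scheduling, but spends a factor $K$ in vehicles. Our threshold is strictly smaller and is at most $\sqrt{2K}$. For scheduling under general packing constraints, Im, Kulkarni, and Munagala [10] use logarithmic augmentation, and their lower bound relies on hidden job sizes. Chen, Im, and Petety [11] obtain augmentation $1+\varepsilon$ under a substitutes condition, whereas opposite trips are complements. To our knowledge, the threshold for AMoD was not known.

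Several ingredients come from earlier work. Exponential discounting of partly served requests comes from online matching [12], as does the random elimination order in the lower bound [13]. Sharing service among a small fraction of the queue is due to Edmonds and Pruhs [14], and potentials built from the lag behind the optimum are surveyed in [15]. The recursive network is in the spirit of [16], and nested time scales appear in lower bounds for covering with delay [17]. Lemma C.1 uses an argument of M. Hall [18].

*Organization:* Section II gives the model and Section III states the problem. Section IV presents the controller and Section V the matching lower bound. Section VI treats two extensions and Section VII concludes. Proofs are in the Appendix.

## II. Model

### A. Stations, vehicles, and customers

We follow [1]. Time is discrete and there are $N$ stations. A trip from $i$ to $j\ne i$ takes a positive integer time $t_{ij}$, and $T=\max t_{ij}$. The network has *asymmetry at most* $\kappa\ge1$ if $t_{ji}\le\kappa t_{ij}$ for all $i\neq j$. A vehicle at a station may wait, carry one customer to that customer's destination, or drive empty to another station.

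A *demand* is a finite set of $n$ customers. Customer $r$ has a release time, an origin, and a different destination. We write $p_r$ for the duration of this trip. Customers may be picked up in any order, at or after their release. We make no statistical assumption about the demand.

### B. Charging constraints

In the electric model, each vehicle has a charge in $[0,1]$. Driving drains $\alpha_d>0$ per step. Waiting at any station adds $\alpha_c>0$ per step, up to a full battery. A trip from $i$ to $j$ requires charge at least $\alpha_dt_{ij}$. We assume throughout that $\alpha_dT+\alpha_c\le1$, so the battery holds the longest trip plus one step of charging. Define

$$\mu=\frac{\alpha_c}{\alpha_c+\alpha_d},\qquad \bar T=\frac T\mu+\frac1{\alpha_c}.$$

Without charging constraints, set $\mu=1$ and $1/\alpha_c=0$, so that $\bar T=T$. All statements below cover both models.

### C. Objective

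The cost $J$ is the sum over customers of pickup time minus release time. This is the primary objective of [1], summed over time. Let $\mathrm{OPT}_m$ be the least cost achievable with $m$ vehicles when the whole demand is known and the initial state may be chosen freely.

A controller has *lookahead* $H$ if its decision at time $t$ depends on the demand only through customers released by time $t+H$. It may know all system parameters and may use randomness. A *forecast-free* controller has $H=0$.

## III. Problem Formulation

> **Forecast Replacement Problem.** Call a fleet ratio $s$ *sufficient* for asymmetry $\kappa$ if there is a constant $C$ with the following property. For every system of asymmetry at most $\kappa$ there is a constant $A$ such that, for every $m$, some controller with lookahead at most $A$ and at most $sm+A$ vehicles satisfies
> $$\mathbb E[J]\le C\cdot\mathrm{OPT}_m+An$$
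> on every demand. Find the infimum of the sufficient ratios.

The factor $C$ must be uniform over networks, while the additive terms may depend on the system. Some additive delay is unavoidable without a forecast, because a burst of customers can appear far from most of the fleet.

The analysis uses a measure of work. Let $u\ge0$ assign an amount of service to each customer. A *circulation* is a vector $f\ge0$ on ordered station pairs with equal inflow and outflow at every station. Define the *workload*

$$W(u)=\min\Big\{\sum_{i\ne j}t_{ij}f_{ij}\;:\;f\text{ is a circulation},\ f_{ij}\ge\sum_{r\text{ from }i\text{ to }j}u_r\Big\}.$$

This is the rebalancing program of [3], with loaded time included.

**Proposition III.1 (Workload and driving time).**

1. $W$ is monotone, subadditive, and positively homogeneous, and $\sum_rp_ru_r\le W(u)\le K\sum_rp_ru_r$.
2. The trips that one vehicle starts in $\Delta$ consecutive steps lie on a closed walk of duration at most $\mu(\Delta+2\bar T)$.
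3. A vehicle at the start of a walk of duration $\ell$ can complete it within $\ell/\mu+1/\alpha_c$ steps, whatever its charge.

With $x=\rho/K$, the left side of (1) equals $K\sum_{k\ge2}x^k/(k(k-1))$. This expression increases from $0$ to $K$ on $[0,1]$. Hence $\rho$ is unique and continuous in $K$. Moreover $\rho\le\sqrt{2K}$, and $\rho/\sqrt{2K}\to1$ as $K\to\infty$.

## IV. Forecast-Free Control of AMoD

The controller splits its capacity into a share $a$ for tours and a share $b$ for round trips, where

$$a=\frac1{\ln(K/(K-\rho))},\qquad b=\rho-a.$$

Define

$$\varphi(y)=1-e^{-\max(y,0)/a},\qquad G(y)=\int_0^y\varphi(\xi)\,d\xi.$$

The function $G$ is convex and continuously differentiable, and it vanishes for $y\le0$. Equation (1) says that $a(\rho-1)=K-\rho$. Since $\varphi(1)=\rho/K$, we obtain

$$y-G(y)=a\varphi(y)\quad(y\ge0),\qquad G(1)=b/K>0. \tag{2}$$

Given $\varepsilon\in(0,1]$ and $m$, set

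$$\beta=\frac{\varepsilon}{16},\quad \Delta=\Big\lceil\frac{\bar T}\beta\Big\rceil,\quad B=\mu m(\Delta+2\bar T),\quad B_0=\frac{bB}K,\quad B_1=(1+4\beta)B_0.$$

Time is divided into *epochs* of $\Delta$ steps. The controller keeps a ledger in which each released customer has a remaining fraction $y_r\in[0,1]$.

**Algorithm 1 (Forecast-free dispatch).** At the end of each epoch, enter the newly released customers with $y_r=1$, and put $Y=\sum_ry_r$. If $Y>0$, do the following.

1. *Prices.* Set $\pi_r=\sum_{r'}\min(p_r,p_{r'})\,y_{r'}$.
2. *Round trips.* Put $\chi=B_1/(\beta Y)$. Go through the customers in increasing order of $p_r$, setting $u_r=y_r\min(1,\chi/p_r)$. Stop when the list ends or $\sum p_ru_r$ reaches $B_1$, reducing the last amount if necessary. The remaining $u_r$ are zero.
3. *Tours.* Choose $v$ to minimize $\sum_r\pi_rG(y_r-u_r-v_r)$ subject to $v\ge0$ and $W(v)\le aB$. Truncate $v$ so that $v\le y-u$, which preserves optimality. Replace $y$ by $y-u-v$.
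4. *Dispatch.* For each station pair, let $F_{ij}$ be the total amount removed from the ledger so far. Dispatch customers so that the total number dispatched for this pair is $\lceil F_{ij}\rceil$. Cover the newly dispatched trips by a minimum-duration integer circulation, cut its Euler tours into pieces, and give one piece to each vehicle for the next epoch.

Step 3 is a convex program over circulations. The prices measure marginal waiting cost. The curvature of $G$ spreads service over customers, which keeps a varied stock of trips available to combine with future requests.

**Theorem IV.1 (Performance without a forecast).** Let the network have asymmetry at most $\kappa$, and let $\varepsilon\in(0,1]$. Algorithm 1 can be executed from any initial state with $\lceil(1+\varepsilon)\rho m\rceil+N^2$ vehicles. On every demand,

$$J\le C_\kappa\left(\varepsilon^{-2}\,\mathrm{OPT}_m+\varepsilon^{-3}\,\bar Tn\right),$$

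where $C_\kappa$ depends only on $\kappa$.

The proof is in Appendix B. It tracks the controller's lag behind an optimal plan. By (2), each pickup by that plan raises the lag by $a\varphi(y_r)+b/K$. The tours pay for the first term and the round trips pay for the second.

## V. Limits of Finite Lookahead

**Theorem V.1 (Smaller fleets fail).** Fix $\kappa\ge1$ and $s<\rho$. There is an exponent $c=c(\kappa,s)$ such that, for every $C\ge1$, some network with asymmetry at most $\kappa$ and $N,T\le(C+2)^c$ has the following property. For every $m\ge1$, all finite $H$ and $A$, and every possibly randomized controller with lookahead $H$ and at most $sm$ vehicles, there is a demand on which

$$\mathbb E[J]>C\cdot\mathrm{OPT}_m+An.$$

The travel times obey the triangle inequality. The conclusion holds without charging constraints and for all charging parameters allowed in Section II-B.

The proof is in Appendix C. The clairvoyant fleet drives laps that combine many classes of trips. Within each class, groups of customers lose their place on these laps in a random order. A controller must either serve a group early, which takes additional laps, or serve it afterwards at nearly round-trip cost. It cannot wait to learn the order, because waiting would delay the far more numerous customers with shorter trips.

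**Corollary V.2 (Exact threshold).** Every $s>\rho$ is sufficient for asymmetry $\kappa$, and no $s<\rho$ is sufficient.

*Proof.* The first claim is Theorem IV.1. For the second, apply Theorem V.1 with some $s'\in(s,\rho)$ and take $m\ge A/(s'-s)$. ∎

Theorem V.1 applies in particular to the full-information controller of [1] at any fixed horizon. On symmetric networks, that controller can be polynomially worse than the true optimum even when it has 62% more vehicles.

## VI. Additional Model Extensions

1. **One-way streets.** Theorem IV.1 uses the asymmetry bound only for pairs $(i,j)$ that customers request. Other travel times are unrestricted.

2. **Customer priorities.** Suppose waiting is weighted by priorities $w_r>0$ drawn from $P$ possible values. Replace $\min(p_r,p_{r'})$ by $\min(w_{r'}p_r,w_rp_{r'})$, and put $Y=\sum w_ry_r$. In Step 2, replace $p_r$ by $p_r/w_r$ in the ordering and in the formula for $u_r$. In Step 4, round each priority class separately. The proof in Appendix B then applies with all customer counts and masses weighted. It gives Theorem IV.1 with $PN^2$ in place of $N^2$ and $\sum w_r$ in place of $n$.

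## VII. Conclusions and Future Work

We found the exact fleet ratio above which causal control can match clairvoyant waiting times up to a uniform factor and additive terms. For symmetric networks it is $1.6266\ldots$. Finite lookahead and randomization do not lower it, and the charging rate does not change it.

Several questions remain. First, the threshold may be smaller on planar or grid networks. Second, we have not settled the case $s=\rho$ or optimized the additive terms. Third, the guarantee is informative mainly when waits exceed travel times, and it would be useful to combine it with predictive control for the regime of short waits. Finally, shared rides, limited chargers, and road congestion lie outside our model.

## Appendix

### A. Proof of Proposition III.1

Circulations can be added and scaled, which gives the first three properties in part 1. The lower bound on $W$ is immediate. For the upper bound, follow each trip by its reverse.

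For part 2, suppose an electric vehicle drives during $x$ of the $\Delta$ steps. Then $\alpha_dx\le1+\alpha_c(\Delta-x)$, so $x\le\mu(\Delta+1/\alpha_c)$. This bound also holds without charging. Finishing the last trip and returning to the start of the first add at most $2T$. The total is at most $\mu(\Delta+2\bar T)$.

For part 3, let the vehicle wait only when its charge is too low for the next trip. Since $\alpha_dT+\alpha_c\le1$, no charge is lost to the battery limit. The vehicle therefore waits at most $(1+\alpha_d\ell)/\alpha_c$ steps. Without charging it does not wait at all. ∎

### B. Proof of Theorem IV.1

**Fleet size.** Since $F_{ij}$ never exceeds the number of released customers for its pair, Step 4 dispatches only released customers. In each epoch, rounding adds at most one trip per pair. One trip on every ordered pair is a circulation of duration at most $N^2T$. The dispatched batch therefore has workload at most

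$$KB_1+aB+N^2T\le(1+4\beta)\rho B+N^2T.$$

By integrality of minimum-cost flows, an optimal circulation can be taken integral. It consists of at most $N/2$ Euler tours.

Cut each tour greedily into pieces of duration at most $\mu(\Delta-\bar T)$. Every piece except the last of its tour has duration at least $\mu(\Delta-2\bar T)\ge2T$. By Proposition III.1(3), any vehicle can drive to the start of a piece and complete it within $\Delta$ steps. Vehicles initially on the road become free during the first epoch. The number of pieces is at most

$$(1+4\beta)\frac{1+2\beta}{1-2\beta}\,\rho m+\frac{N^2}2+\frac N2\le(1+\varepsilon)\rho m+N^2.$$

**Reduction to the ledger.** Let $Y_e$ be the value of $Y$ at the end of epoch $e$, before service is assigned. At most $Y_e$ customers remain undispatched after that decision. Thus

$$J\le\Delta\Big(2n+\sum_eY_e\Big). \tag{3}$$

Fix an optimal plan with $m$ vehicles. Let $S_e$ be the set of customers it picks up in epoch $e$. Proposition III.1 gives

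$$\sum_{r\in S_e}p_r\le W(\mathbf 1_{S_e})\le B. \tag{4}$$

Call a customer *pending* in epoch $e$ if it is released by the end of that epoch and the optimal plan did not pick it up in an earlier epoch. If $n_e^*$ counts these customers, then

$$\sum_en_e^*\le\mathrm{OPT}_m/\Delta+2n. \tag{5}$$

**The potential.** Define the lag of a released customer by

$$z_r=\begin{cases}G(y_r)-G(1)&\text{while }r\text{ is pending},\\ y_r&\text{afterwards}.\end{cases}$$

Let $Q(x,x')=\sum_{r,r'}\min(p_r,p_{r'})x_rx'_{r'}$. This form is positive semidefinite, because

$$Q(x,x)=\int_0^\infty\Big(\sum_{r:\,p_r>\xi}x_r\Big)^2d\xi.$$

The potential is $\Phi=Q(z,z)/2\ge0$. It starts at zero. New customers have zero lag and do not change it.

Fix an epoch. Let $y$ and $z$ be the values just after the new customers are entered, and put $y'=y-u-v$. The lag changes by $h=h^1+h^2+h^3$. The three terms come, in order, from Step 2, from Step 3, and from the customers in $S_e$ ceasing to be pending.

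**Tours.** Since $G$ is convex and $\varphi\le1$, we have $h_r^2\le-\varphi(y'_r)v_r$ for every customer. By (2),

$$h_r^3=\big(a\varphi(y'_r)+b/K\big)\mathbf 1_{S_e}(r)\in[0,1].$$

By (4), the vector $a\mathbf 1_{S_e}$ is feasible in Step 3. First-order optimality of $v$ gives

$$\sum_r\pi_r\varphi(y'_r)\big(a\mathbf 1_{S_e}(r)-v_r\big)\le0.$$

Using $\pi_r\le p_rY_e$ and (4), we conclude that

$$\sum_r\pi_r(h_r^2+h_r^3)\le\frac bK\sum_{r\in S_e}\pi_r\le B_0Y_e. \tag{6}$$

**Round trips.** Suppose $Y_e>0$, and put $U_e=\sum_ru_r$. Call $u_r/\min(1,\chi/p_r)$ the *treated mass* of customer $r$. It equals $y_r$ for customers before the stopping point and zero for those after it. It is at most $u_r+p_ru_r/\chi$, so the total treated mass is at most $U_e+\beta Y_e$.

If $(1-\beta)Y_e-U_e>0$, at least this much mass is untreated. In that case the budget $B_1$ was exhausted, and all untreated mass has trip time at least that of every treated customer. Hence

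$$\sum_r\pi_ru_r\ge B_1\big((1-\beta)Y_e-U_e\big).$$

This inequality is trivial in the other case.

We always have $h_r^1\le0$, and $h_r^1=-u_r$ if $r$ is not pending. Each pending customer satisfies $\pi_ru_r\le Y_e\chi=B_1/\beta$. Therefore

$$\sum_r\pi_rh_r^1\le-B_1\big((1-\beta)Y_e-U_e-n_e^*/\beta\big).$$

Now $B_1(1-\beta)\ge(1+2\beta)B_0$ and $B_1\le2B_0$. Adding (6) gives

$$Q(y,h)=\sum_r\pi_rh_r\le B_0\big(-2\beta Y_e+2U_e+2n_e^*/\beta\big). \tag{7}$$

If $Y_e=0$, then $Q(y,h)=0$ and (7) still holds.

**Summation.** Put $c_0=2+(a+1)K/b$. Then

$$\sum_rp_r|h_r|\le B_1+aB+B\le c_0B_0.$$

By (2), the vector $y-z$ has entries in $[0,1]$ and is supported on pending customers. The change of the potential in the epoch is therefore

$$Q(y,h)-Q(y-z,h)+\tfrac12Q(h,h)\le Q(y,h)+c_0B_0\Big(n_e^*+\tfrac12\sum_r|h_r|\Big).$$

Over all epochs, each lag has total variation at most $2$, and $\sum_eU_e\le n$. Sum over any initial sequence of epochs, and use (7) and $\Phi\ge0$. This yields

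$$2\beta\sum_eY_e\le\Big(\frac2\beta+c_0\Big)\sum_en_e^*+(2+c_0)n.$$

The theorem follows from (3), (5), and $\Delta\le17\bar T/\varepsilon$. ∎

### C. Proof of Theorem V.1

We may assume that $s\ge1$. By continuity of $\rho$, we may also assume that $\kappa$ is rational. Fix $\delta\le1/2$, with $1/\delta$ an integer, such that

$$s(1+\delta)(1+3\delta)+3K\delta<(1-\delta)\rho. \tag{8}$$

Put

$$d=\lceil K/\delta\rceil,\qquad \eta=\delta^2/K^2,\qquad M=\lceil C+1\rceil/\delta^2,$$

and let $L$ be the least integer with $(1-\eta)^L\le\delta$. Only $M$ depends on $C$.

#### 1) A finite group

**Lemma C.1.** There is a finite group $\Gamma$, depending only on $d$ and generated by involutions $\gamma_1,\dots,\gamma_d$, with the following property. Let $S\subseteq\{1,\dots,d\}$ and $h\in\Gamma$, and write $\langle S\rangle$ for the subgroup generated by the $\gamma_i$ with $i\in S$. Let $\operatorname{dist}(g)$ be the distance from $g$ to $h\langle S\rangle$ in the graph with edges $\{g,g\gamma_i\}$, $1\le i\le d$. If

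$$\operatorname{dist}(g)=\operatorname{dist}(g\gamma_i)<d,$$

then this distance is zero and $i\in S$.

*Proof.* Call a word over $\{1,\dots,d\}$ *reduced* if consecutive letters differ. For each nonempty reduced word of length at most $2d$, take a separate path whose edges are labeled by its letters. Let $\gamma_i$ swap the ends of every edge labeled $i$ and fix all other vertices. Let $\Gamma$ be the group generated by these permutations, acting on the right.

Suppose such a word contains a letter outside $S$. Consider the path of the suffix that begins at the first such letter. Its first vertex is fixed by $\langle S\rangle$, but the word moves it to the last vertex. So the word does not represent an element of $\langle S\rangle$.

Now let $w$ and $w'$ be shortest words leading from $h\langle S\rangle$ to $g$ and to $g\gamma_i$, both of length $j<d$. Neither ends in $i$, since the two distances are equal. Thus $w$, followed by $i$, followed by the reverse of $w'$, is a reduced word of length $2j+1$. It represents an element of $\langle S\rangle$, so all its letters lie in $S$. A nonempty shortest word cannot begin with a letter of $S$. Hence $j=0$ and $i\in S$. ∎

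#### 2) The network

We build graphs $X_{L+1},\dots,X_1$ from oriented roads. Each graph has an entry and an exit. Their lengths satisfy $D_{k+1}=(1-\eta)D_k/2$.

The graph $X_{L+1}$ is one road of length $D_{L+1}$. For $k\le L$, the graph $X_k$ consists of:

- *left ports* and *right ports*, each indexed by $\{1,\dots,M\}\times\Gamma$;
- for every $(q,g)$ and $i$, a *middle road* of *direction* $i$ and length $\eta D_k$, from left port $(q,g)$ to right port $(q,g\gamma_i)$;
- a separate copy of $X_{k+1}$ from the entry to each left port, and from each right port to the exit.

Every forward path through $X_k$ has length $D_k$. Identify the entry and exit of $X_1$, and call this point the *depot*. A *lap* is a forward path once through $X_1$. Level-$k$ middle roads make up the fraction $\eta_k=\eta(1-\eta)^{k-1}$ of every lap.

Put $R=Md|\Gamma|$ and $\ell_k=\ell R^{L-k}$, where $\ell$ is the denominator of $\kappa$. Choose $D_1/\ell_1$, depending only on $\eta$ and $L$, so that all road lengths are multiples of $\ell_1$. Divide each level-$k$ middle road into *segments* of length $\ell_k$. All vertices, including the subdivision points, are stations.

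Driving forward takes time equal to length, and driving backward takes $\kappa$ times as long. Let $t_{ij}$ be the shortest travel time. These times are integers, obey the triangle inequality, and have asymmetry at most $\kappa$.

Each segment, and each copy of $X_{L+1}$, is a shortest path from its start to its end. Indeed, its length is at most $D_1/2$, and any path with the same ends has the same signed length modulo $D_1$. Finally, $T\le2D_1$ and there are at most $(3R)^L$ roads. So $N$ and $T$ are polynomial in $C$, as claimed.

#### 3) The random demand

Fix $m$, $H$, $A$, the charging parameters, and the controller. Let $\nu$ be a multiple of $|\Gamma|^L$, and put

$$\Lambda=\nu D_1,\qquad \tau=\lceil\Lambda/\mu+\bar T\rceil,\qquad \omega=d|\Gamma|\tau/\ell.$$

Take $\nu$ large enough that

$$\mu(\tau+2\bar T)\le(1+\delta)\Lambda,\qquad s(H+T)\le\delta\Lambda,\qquad \omega\ge A. \tag{9}$$

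A *tick* consists of $\tau$ steps. The first $R^L$ ticks form the level-0 *slot*. For $k=1,\dots,L$, divide time into equal parts as follows:

- each level-$(k-1)$ slot into $M$ level-$k$ *seasons*, numbered by $q$;
- each season into $d$ *phases*, numbered by $u$;
- each phase into $|\Gamma|$ level-$k$ slots, labeled by $h\in\Gamma$ in a fixed order.

A level-$k$ slot then has $R^{L-k}$ ticks, and a level-$k$ season lasts $\omega\ell_k$ steps.

For each season, independently, draw a uniform permutation $\sigma$ of the directions. In phase $u$, the *live* directions are $S=\{\sigma_u,\dots,\sigma_d\}$. In slot $h$ of that phase, the *open* level-$k$ ports, on both sides, are those indexed by $\{q\}\times h\langle S\rangle$.

The graph $X_1$ is always *active*. A subcopy is active if its parent is active and its port is open. The active copies of $X_k$ do not change during a level-$(k-1)$ slot.

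We now define a *reference plan* for $m$ vehicles starting at the depot. A choice of one open left port at each level specifies a lap. In every level-$k$ copy that it visits, the lap goes to the chosen port and takes the direction $\sigma_u$ of the current level-$k$ phase. Since this direction is live, the lap reaches an open right port and stays within active copies. In each tick, every vehicle drives $\nu$ laps and uses all choices equally often. Proposition III.1(3) shows that these laps fit in the tick.

For each traversal of a level-$k$ segment by this plan, create one customer for that segment. Release the customer at the start of the current level-$k$ season. With $Z=mR^L\Lambda$, every realization satisfies

$$(1-\delta)Z\le\sum_rp_r\le Z,\qquad n\le Z,\qquad \mathrm{OPT}_m\le\omega Z. \tag{10}$$

The last bound holds because customer $r$ waits at most $\omega p_r$ in the reference plan.

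We next check what the releases reveal. In each tick, every active copy of $X_k$ is visited by $m\nu/\prod_{j<k}o_j$ laps, where $o_j$ is the number of open left ports at level $j$. Consider a middle road of this copy whose ports carry the current season number. The reference plan uses it in exactly one phase of the season. Its left port is open in $|\langle S\rangle|$ slots of that phase, and in each of them it receives a fraction $1/|\langle S\rangle|$ of the visits. Each of its segments therefore receives exactly

$$R^{L-k}\,m\nu\Big/\prod_{j<k}o_j$$

customers. So the batch released at the start of a season depends only on the season number and on the currently open ports at levels below $k$. This gives the following property.

> **(I)** Fix the permutations of all seasons but one. The releases up to the end of phase $u$ of that season are determined by $\sigma_1,\dots,\sigma_{u-1}$.

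Without changing $J$, we assume that customers with the same origin and destination board in order of release, with fixed tie-breaking.

#### 4) Every customer has expected value at least $\rho$

Define

$$\theta_u=\max\Big\{0,\;K-\frac{(K-\rho)d}{d-u+1}\Big\},\qquad u=1,\dots,d.$$

These are left-endpoint values of the nonincreasing function $\max\{0,K-(K-\rho)/(1-\xi)\}$ on $[0,1)$. By (1), its integral is $1$. Hence

$$\frac1d\sum_u\theta_u\le1+K/d\le1+\delta. \tag{11}$$

Call a pickup by the controller *early* if it occurs in the customer's own season, while the direction of the customer's road is live, and outside the last $H$ steps of a tick. Give customer $r$ the *value* $V_r=\theta_u$ if it is picked up early in phase $u$, and $V_r=K$ otherwise.

**Lemma C.2.** $\mathbb E\big[\sum_rp_rV_r\big]\ge(1-\delta)\rho Z$.

*Proof.* Fix a season. Condition on the controller's random choices and on all other permutations. The season's batch is now fixed. Take a customer $r$ in it, on a road of direction $i$, and let $E_u$ be the event of an early pickup in phase $u$.

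By (I) and the lookahead bound, $E_u$ is determined by $\sigma_1,\dots,\sigma_{u-1}$. It implies that $i$ is one of the $d-u+1$ live directions. The events $E_u$ are disjoint, so

$$\sum_u\frac{\Pr(E_u)}{d-u+1}=\sum_u\Pr(E_u,\ \sigma_d=i)\le\frac1d.$$

It follows that $\mathbb E[K-V_r]=\sum_u\Pr(E_u)(K-\theta_u)\le K-\rho$. Multiply by $p_r$, sum over customers and seasons, and apply (10). ∎

#### 5) A vehicle collects value at an average rate of at most about one

Call a level-$k$ customer *regular* if it is picked up within the level-$(k-1)$ slot of its release and outside the last $H$ steps of a tick. For a given tick, let $u_k$ be the current phase at level $k$, and put

$$\Theta=\delta+\sum_{k=1}^L\eta_k\theta_{u_k}.$$

**Lemma C.3.** For each tick, the roads can be given tolls per unit length in $[0,K+2\delta]$ such that:

1. every lap has total toll $\Theta D_1$;
2. the value of every regular customer picked up in the tick is at most the toll of its road.

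*Proof.* Put $\Theta_{L+1}=\delta$ and

$$\Theta_k=\eta(\theta_{u_k}+\delta)+(1-\eta)\Theta_{k+1}.$$

Then $\delta\le\Theta_k\le K+\delta$ and $\Theta_1=\Theta$. We assign tolls recursively so that every forward path through an active copy of $X_k$ has total toll $\Theta_kD_k$. An active copy of $X_{L+1}$ gets toll $\delta$.

Consider an active copy of $X_k$, and write $\theta=\theta_{u_k}$. For a port $x$ with the current season number, let $j(x)$ be the distance from its group element to the open coset, as in Lemma C.1. Define

$$f(x)=\tfrac12\Big(1-(-1)^{j(x)}\max\{0,1-j(x)/d\}\Big).$$

For all other ports, set $f(x)=1/2$. Then $0\le f\le1$, and $f$ vanishes on open ports. Give the middle road from $x$ to $x'$ the toll

$$\theta+\delta+(K-\theta)\big(f(x)+f(x')\big).$$

By Lemma C.1, there are two cases.

- Both ports are open and the direction is live. The toll is $\theta+\delta$.
- The two distances differ by one, or both are at least $d$, or the ports have another season number. Then $|f(x)+f(x')-1|\le1/(2d)$, and the toll lies in $[K,K+2\delta]$.

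Subcopies at open ports are active and are treated recursively. On all roads of the subcopy at a closed port $x$, put the constant toll

$$\Theta_{k+1}-(K-\theta)f(x)\frac{2\eta}{1-\eta}.$$

This is nonnegative because $2K\eta/(1-\eta)\le\delta$. Along a forward path the terms containing $f$ cancel. The total is

$$2\Theta_{k+1}D_{k+1}+(\theta+\delta)\eta D_k=\Theta_kD_k,$$

which proves part 1.

A regular customer's copy is active at the time of pickup. If the pickup is early, its value is $\theta$, which is below the toll in both cases. Otherwise its road has an earlier season number or a direction that is no longer live. The second case then applies, and the toll is at least $K$. This proves part 2. ∎

**Lemma C.4.** In every realization,

$$\sum_{r\text{ regular}}p_rV_r\le s(1+\delta)(1+3\delta)Z.$$

*Proof.* Fix a tick and put $\lambda=\max\{\Theta,1+\delta\}$. Every vertex of $X_1$ lies on a lap, and all laps have the same total toll. So the toll accumulated from the entry to a vertex does not depend on the path. Consequently, a closed walk with forward length $F$ and backward length $F'$ has forward tolls minus backward tolls equal to $\Theta(F-F')$.

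If $F\ge F'$, the forward tolls of this walk are at most

$$\Theta(F-F')+(K+2\delta)F'\le\lambda(F+\kappa F').$$

If $F<F'$, they are at most $(K+2\delta)F\le\lambda(F+\kappa F')$. In both cases they are at most $\lambda$ times the duration of the walk.

By Proposition III.1(2) and (9), the trips that one vehicle starts in the tick lie on a closed walk of duration at most $(1+\delta)\Lambda$. Expand these trips into shortest road paths, letting each loaded trip follow its own segment. By Lemma C.3, the vehicle's regular customers in this tick have $\sum p_rV_r\le\lambda(1+\delta)\Lambda$.

It remains to average $\lambda$. For a uniformly chosen tick, the phases $u_1,\dots,u_L$ are independent and uniform. By (11), the mean of $\Theta$ is at most $1+2\delta$. Its variance is at most $K^2\sum_k\eta_k^2\le K^2\eta=\delta^2$. Hence the mean of $\lambda$ is at most $1+3\delta$. Summing over the $R^L$ ticks and at most $sm$ vehicles gives the result. ∎

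#### 6) Conclusion

Suppose that $\mathbb E[J]\le C\cdot\mathrm{OPT}_m+An$ on every demand. By (9) and (10), the random demand then satisfies $\mathbb E[J]\le(C+1)\omega Z$.

A customer that is not regular belongs to at least one of three groups.

- *It is picked up in the last $H$ steps of a tick.* These customers have total trip time at most $smR^L(H+T)\le\delta Z$.
- *It is released in one of the last $\delta M$ seasons of its parent slot.* All seasons of a given level release the same total trip time, so these customers also account for at most $\delta Z$.
- *It waits at least $\delta M$ seasons, that is, at least $\delta M\omega p_r$ steps.* The expected total trip time of these customers is at most $\mathbb E[J]/(\delta M\omega)\le\delta Z$.

Every value is at most $K$. Lemmas C.2 and C.4 therefore give

$$(1-\delta)\rho Z\le\mathbb E\Big[\sum_rp_rV_r\Big]\le\big(s(1+\delta)(1+3\delta)+3K\delta\big)Z.$$

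This contradicts (8), so some demand satisfies $\mathbb E[J]>C\cdot\mathrm{OPT}_m+An$. ∎
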